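# The cost of square-root-free uncertainty quantification in large Bayesian linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Golub–Kahan methods approximate the posterior covariance of a linear Gaussian inverse problem using products with the prior covariance $Q$, but not with its square root. We determine the worst-case cost of this restriction in exact arithmetic. Suppose that the eigenvalues of the prior-preconditioned Hessian are at most $(N/j)^p$, with $p>1$, and that there are $n\ge N^3$ unknowns. We ask for a stored approximation that returns the posterior variance of any one linear functional, named afterwards, to a fixed small relative error with probability $3/4$. The optimal number of adjoint solves is of order $N^{2p/(2p+1)}$. The lower bound holds for all adaptive randomized algorithms, even with $cn^{1/3}$ free forward solves and products with $Q$. A bounded number of exact prior samples reduces the cost to $N^{p/(p+2)}$, up to a logarithm, so the square root is worth a polynomial factor. The optimal order is attained by an indefinite low-rank update of $Q$, whereas updates that remain positive semidefinite need rank of order $N$. Finally, if the data follow the model and the variance of the functional is spread over the spectrum of the Hessian, we show how to estimate that variance from the Krylov basis of the MAP computation alone.

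## 1 Introduction

A reconstruction is more useful when it comes with error bars, and in a Bayesian inverse problem these are supplied by the posterior covariance. For large problems this matrix can be reached only through matrix-vector products. Which products are available depends on the prior. A prior specified by a covariance kernel can often be applied quickly, while its inverse and square root are much harder to apply.

We study the model
$$b=As+e,\qquad s\sim\mathcal N(0,Q),\qquad e\sim\mathcal N(0,I),\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $Q$ is positive definite, and $s$ and $e$ are independent. The noise has been whitened, the prior mean subtracted, and the regularization parameter absorbed in $Q$. With $K=AQA^\top$, the posterior has mean and covariance
$$s_{\rm post}=QA^\top(I+K)^{-1}b,\qquad \Gamma_{\rm post}=Q-QA^\top(I+K)^{-1}AQ.$$
The mean is also the maximum a posteriori (MAP) estimate. The prior-preconditioned Hessian $H=Q^{1/2}A^\top AQ^{1/2}$ has the same nonzero eigenvalues as $K$. We call products with $A$ *forward solves* and products with $A^\top$ *adjoint solves*.

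Saibaba, Chung and Petroske [1] proposed to approximate $\Gamma_{\rm post}$ by a low-rank update of $Q$, built from the generalized Golub–Kahan (gen-GK) run that computes the MAP estimate. They were concerned with problems where the eigenvalues of $H$ decay slowly and $Q^{1/2}$ is unavailable. Their work raises a question about all algorithms. Can posterior variances be obtained at about the cost of the MAP estimate, using only products with $A$, $A^\top$ and $Q$?

**Overview of main contributions.** We show that the answer is no in the worst case, find the optimal cost, and give a condition under which the answer is yes.

- We construct a randomized low-rank update of $Q$ that gives each posterior variance to relative error $\varepsilon$ with probability $3/4$. Given bounds $\lambda_j(H)\le h_j$ with suitable polynomial decay, it uses $O(k_*+1)$ products, where
$$k_*=\max\{j: h_j\ge\varepsilon\sqrt j\}\tag{1.2}$$
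and the maximum of the empty set is $0$ (Theorem 3.2).
- We prove that, on suitable priors, up to $cn^{1/3}$ extra forward solves and products with $Q$ are of no use. Every algorithm can be imitated by one that, like gen-GK, probes $K$ once per adjoint solve (Theorem 4.1).
- We deduce that $\Omega(k_*)$ adjoint solves are necessary when the functional is named after the main computation, provided that $\varepsilon$ is small, $\varepsilon^2k_*\ge\log(2+k_*)$ and $k_*\le cn^{1/3}$. The bound survives $c\varepsilon^{-2}$ exact prior samples and a bounded number of further adjoint solves per functional (Theorem 4.2).
- For data drawn from (1.1), we give a variance estimate that needs no solves beyond an accurate MAP computation. Its error is small whenever the variance of the functional is spread over the spectrum of $H$ (Theorem 5.1).

For $h_j=(N/j)^p$, the number $N$ bounds how many directions are informed more by the data than by the prior. For $p>1$ and fixed small $\varepsilon$, the costs compare as follows (Corollary 4.3).

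| Task | Cost |
|---|---|
| MAP estimate (classical) | $O(N^{p/(p+2)})$ solves, up to a logarithm |
| Variances, with enough prior samples (classical) | $O(N^{p/(p+2)})$ solves, up to a logarithm |
| Variances, without prior samples | $\Theta(N^{2p/(2p+1)})$ adjoint solves |
| Variances, by a low-rank update that stays semidefinite | rank $\Omega(N)$ |

Low-rank updates of the prior are developed in [1, 3, 4, 7] and, for Gaussian process regression, in [5, 6]. They are optimal for several losses that measure all directions at once [4]. We use the weaker "for each" guarantee familiar from sketching [18], which makes the lower bound stronger. Our algorithm borrows deflation followed by sampling from Hutch++ [10], and sampling across polynomial degrees from multilevel trace estimation [11]. Variance estimation from perturbed MAP problems is described in [8].

Matrix-vector lower bounds are known for eigenvalue problems and linear systems [12, 13, 17], for Gaussian sampling [14, 15], and for low-rank approximation [16]. We use their Gaussian conditioning and rotation arguments. The device of hiding a subspace at the bottom of a Wishart spectrum comes from [13, 16]. Those bounds count products with a single matrix. Here the algorithm may apply $Q$ and $A$ far more often than the rank of $A$, and we must show that these products still reveal almost nothing about $K$. To our knowledge, no separation between access to $Q$ and access to $Q^{1/2}$ was previously known for this problem.

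The estimate of Theorem 5.1 splits one random vector into spectral pieces, an idea also used in stochastic density functional theory [23]. Here that vector is the data. Other ways to extract covariance information from one Krylov run appear in [20, 21].

Section 2 reviews gen-GK and fixes the computational model. Sections 3 and 4 give the upper and lower bounds. Section 5 treats the MAP run, and Section 6 concludes. Proofs are in Appendix A.

## 2 Background

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. Norms are Euclidean or spectral unless marked otherwise.

### 2.1 The generalized Golub–Kahan process

Each step of gen-GK [2] needs one forward solve, one adjoint solve and a bounded number of products with $Q$. After $k$ steps it has produced a basis $V_k$ and a bidiagonal matrix $B_k$, with diagonal entries $\alpha_i$ and subdiagonal entries $\beta_{i+1}$. Put $T_k=B_k^\top B_k$ and $g=Q^{1/2}A^\top b$. Then $\|g\|=\alpha_1\beta_1$, where $\beta_1=\|b\|$, and $\widehat V_k=Q^{1/2}V_k$ is the Lanczos basis of $H$ started at $g$:
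$$H\widehat V_k=\widehat V_kT_k+\alpha_{k+1}\beta_{k+1}\widehat v_{k+1}e_k^\top.\tag{2.1}$$
The approximate MAP estimate and its whitened residual norm are
$$s_k=\alpha_1\beta_1QV_k(I+T_k)^{-1}e_1,\qquad \rho_k=\alpha_1\beta_1\alpha_{k+1}\beta_{k+1}\,|e_k^\top(I+T_k)^{-1}e_1|.$$

The following consequence of classical theory [22] is our benchmark. Write $k_{\rm MAP}=N^{p/(p+2)}(\log N)^{2/(p+2)}$.

**Proposition 2.1.** *Let $\lambda_j(H)\le(N/j)^p$, with $p>1$ and $N\ge2$, and let $b$ follow (1.1). For each $B\ge1$, with probability at least $1-N^{-2}$ we have $\rho_k\le N^{-B}$ after at most $C_{p,B}\,k_{\rm MAP}$ steps.*

*Proof.* See Appendix A.1. ∎

### 2.2 Computational model

For $\ell\in\mathbb R^n$, the prior covariance of $(As,\ell^\top s)$ and the posterior variance of $\ell^\top s$ are
$$\Sigma(A,Q,\ell)=\begin{bmatrix}K&a\\a^\top&\sigma_0^2\end{bmatrix},\qquad \sigma^2=\sigma_0^2-a^\top(I+K)^{-1}a,\tag{2.2}$$
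where $a=AQ\ell$ and $\sigma_0^2=\ell^\top Q\ell$.

An algorithm has two stages. The first runs without knowledge of $\ell$. The second receives $\ell$ and returns a number $\widehat\sigma^2$. Both may be adaptive and randomized, and all computation other than access to $A$ and $Q$ is exact and free. We count four resources:

- $k$ adjoint solves in the first stage;
- $t$ adjoint solves in the second stage;
- $q$ forward solves and products with $Q$, in total;
- $r$ independent samples from $\mathcal N(0,Q)$.

One product with $Q^{1/2}$ would supply one sample. The covariance approximation of [1] has $t=r=0$ and $q=O(k)$.

Fix a positive nonincreasing sequence $h=(h_j)$, known to the algorithm. The algorithm is *$\varepsilon$-accurate* if
$$\mathbb P\{|\widehat\sigma^2-\sigma^2|\le\varepsilon\sigma^2\}\ge3/4$$
for every $\ell$ and every pair $(A,Q)$ with $n$ unknowns and $\lambda_j(H)\le h_j$ for all $j$. Taking medians over $O(\log n)$ independent runs then gives all $n$ pixel variances at once with high probability.

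## 3 Approximating the posterior covariance without a square root

### 3.1 A multilevel estimator

We first condition on a few linear combinations of the data. This leaves a problem of the same form whose matrix $K_1$ has smaller norm, at most $L$. We then estimate $(I+K_1)^{-1}$ by sampling. The subtraction in (2.2) causes the most cancellation at large eigenvalues, so these need the most samples. They can also be isolated by polynomials of low degree, so those samples are cheap.

Let $\mathsf T_j$ be the Chebyshev polynomial of the first kind. With $y=(1+x)/(1+L)$, define
$$\phi_i(x)=\frac{1-\mathsf T_{2^i}(1-2y)}{2\cdot4^i\,y},\qquad f_i=\frac{\phi_i-\phi_{i+1}}{1+x},\qquad g_i=\phi_i+\phi_{i+1}.$$
Each $\phi_i$ is a polynomial with $\phi_i(-1)=1$. Hence $f_i$ and $g_i$ are polynomials of degree less than $2^{i+1}$.

**Algorithm 3.1** (parameters $j$, $L$, $J$).

1. Compute an orthonormal basis $U$ of the range of $K\Omega$, where $\Omega\in\mathbb R^{m\times2j}$ is standard Gaussian. Take $U=I$ if $m\le2j$. Store $KU$.
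2. Define, without forming them,
$$S_0=U(I+U^\top KU)^{-1}U^\top,\qquad W=(I-UU^\top)(I-KS_0),$$
$$K_1=(I-UU^\top)(K-KS_0K)(I-UU^\top).$$
3. For $i=0,\dots,J-1$, average $f_i(K_1)zz^\top g_i(K_1)$ over $4^{J-i}$ new independent vectors $z\sim\mathcal N(0,I)$. Let $S_1$ be the symmetric part of the sum of these averages.
4. Return $\widetilde\Gamma=Q-QA^\top(S_0+W^\top S_1W)AQ$ in factored form.

A product with $K_1$ costs one product with $K$. Step 3 uses at most $\sum_i4^{J-i}2^{i+1}\le4^{J+1}$ of them. Thus the total number of products and the rank of the update are both $O(j+4^J)$. Evaluating $\ell^\top\widetilde\Gamma\ell$ takes one product with $Q$ and no solves.

### 3.2 Accuracy of the estimator

**Proposition 3.1.** *Condition on $U$, and suppose that $\|K_1\|\le L$. Then for every $\ell$,*
$$\mathbb E\,(\ell^\top\widetilde\Gamma\ell-\sigma^2)^2\le12\cdot4^{-J}L^2\sigma^4.$$

**Theorem 3.2.** *Suppose that $j^ph_j$ is nonincreasing for some $p>1/2$, and let $\varepsilon>0$. With parameters depending only on $h$, $p$ and $\varepsilon$, Algorithm 3.1 is $\varepsilon$-accurate in every dimension. It has $t=r=0$ and $k,q\le C_p(k_*+1)$.*

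*Proofs.* See Appendix A.1. ∎

The matrix $\widetilde\Gamma$ may be indefinite. No accurate update of small rank can avoid this.

**Proposition 3.3.** *Suppose that $\lambda_{8k}(H)\ge3$. Let $\widehat\Gamma$ be any random positive semidefinite matrix with $\operatorname{rank}(Q-\widehat\Gamma)\le k$. Then there is a fixed $\ell\ne0$ for which $\ell^\top\widehat\Gamma\ell\ge2\sigma^2$ with probability at least $3/4$.*

*Proof.* See Appendix A.1. ∎

## 4 Lower bounds

Products with $Q$ are often much cheaper than solves. One might therefore hope to improve on Theorem 3.2 by using many of them, for instance in a Lanczos approximation of $Q^{1/2}$. We show that this fails for general priors.

### 4.1 Reduction to the data space

A *data-space algorithm* has access only to a matrix $\Sigma$, partitioned as in (2.2). It receives $r$ samples from $\mathcal N(0,\Sigma)$ and makes $k$ adaptive queries $y\mapsto(Ky,a^\top y)$. It then receives $a$ and $\sigma_0^2$, makes $t$ more queries, and returns a number.

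**Theorem 4.1.** *Let $\Sigma$ be a bounded random positive definite matrix of order $d+1$. Let $q\ge\max(d+1,r)$, $n\ge Cq^3$ and $\gamma>0$. There is a random triple $(A,Q,\ell)$, with $A\in\mathbb R^{d\times n}$, that has the following property. Every algorithm with resources $(k,t,q,r)$ can be coupled to a data-space algorithm with resources $(k,t,r)$ so that, with probability at least $0.99$:*

1. *$Q$ is positive definite and $\|\Sigma(A,Q,\ell)-\Sigma\|\le\gamma$;*
2. *the first algorithm, run on $(A,Q,\ell)$, returns the same number as the second, run on $\Sigma$.*

*Proof.* See Appendices A.2 and A.3. ∎

The budget $q$ does not appear among the resources of the data-space algorithm.

### 4.2 The number of adjoint solves

**Theorem 4.2.** *For each integer $t\ge0$ there is $c_t>0$ with the following property. Let $h$ be any positive nonincreasing sequence, and suppose that*
$$\varepsilon\le c_t,\qquad \varepsilon^2k_*\ge\log(2+k_*),\qquad k_*\le c_tn^{1/3}.$$
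*Then every $\varepsilon$-accurate algorithm with $t$ second-stage adjoint solves, $q\le c_tn^{1/3}$ and $r\le c_t\varepsilon^{-2}$ has*
$$k\ge c_tk_*.$$

*Proof.* See Appendix A.3. ∎

A data vector drawn from (1.1) can be produced from one sample and one forward solve. The theorem therefore also covers algorithms that use such data.

### 4.3 Discussion

For $h_j=(N/j)^p$ we have $k_*=\lfloor N^{2p/(2p+1)}\varepsilon^{-2/(2p+1)}\rfloor$. This gives the comparison announced in the introduction.

**Corollary 4.3.** *Fix $p>1$, $t\ge0$ and $0<\varepsilon\le c_t$. Let $h_j=(N/j)^p$, $n\ge N^3$ and $N\to\infty$.*

1. *Among $\varepsilon$-accurate algorithms with $q\le c_tn^{1/3}$ and $r\le c_t\varepsilon^{-2}$, the least possible $k$ is $\Theta(N^{2p/(2p+1)})$.*
2. *With $r=\lceil64\varepsilon^{-2}\rceil$, there is an $\varepsilon$-accurate algorithm with $k,q=O(k_{\rm MAP})$ and no second-stage solves.*
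3. *An $\varepsilon$-accurate positive semidefinite approximation must, in the worst case, differ from $Q$ by a matrix of rank $\Omega(N)$.*

*Proof.* See Appendix A.3. ∎

Thus the exponent drops when the number of prior samples passes a threshold of order $\varepsilon^{-2}$. For $p=2$ the three exponents are $4/5$, $1/2$ and $1$.

The lower bound has two limitations. The hard priors are unstructured and severely ill conditioned, so it does not apply to a particular family, such as Matérn priors with a good preconditioner. It also uses the fact that $\ell$ is named after the first stage. We do not claim it for a list of functionals known in advance.

## 5 Posterior variances from the MAP computation

### 5.1 The data as a random probe

Under (1.1), the starting vector $g$ has distribution $\mathcal N(0,H+H^2)$. Suitable functions of $H$ therefore turn it into vectors that carry the posterior covariance, and the basis $V_k$ lets us apply those functions without further solves.

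Let $\theta(x)=2\arctan\sqrt{x/2}$, and let $\mathsf U_j$ be the Chebyshev polynomial of the second kind. Define
$$\psi_j(x)=\frac{\sin j\theta(x)}{\sqrt x\,(1+x)}=\frac{2\sqrt2}{(1+x)(2+x)}\,\mathsf U_{j-1}\!\left(\frac{2-x}{2+x}\right).$$
Given an integer $\nu\ge1$, run gen-GK until $\rho_k\le100^{-\nu}$, and set
$$x_j=\alpha_1\beta_1QV_k\psi_j(T_k)e_1,\qquad \Gamma_\nu=\frac2\nu\sum_{j=1}^\nu x_jx_j^\top.\tag{5.1}$$

Let $(\lambda_i,w_i)$ be orthonormal eigenpairs of $H$. For $\ell\ne0$, let $\mu_\ell$ be the probability measure on $[0,\pi]$ that puts mass
$$\frac{(w_i^\top Q^{1/2}\ell)^2}{(1+\lambda_i)\,\sigma^2}$$
at $\theta(\lambda_i)$. It records which eigenvalues contribute to the posterior variance. Let $\omega_\ell(\nu)$ be the largest mass that $\mu_\ell$ gives to an interval of length $1/\nu$.

**Theorem 5.1.** *If $b$ follows (1.1), then for all $A$, $Q$, $\ell\ne0$ and $\nu\ge1$,*
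$$\mathbb E\,(\ell^\top\Gamma_\nu\ell-\sigma^2)^2\le C\,\omega_\ell(\nu)\,\sigma^4.$$

*Proof.* See Appendix A.4. ∎

When $\omega_\ell(\nu)=O(1/\nu)$, this is the order of accuracy of $\nu$ independent posterior samples, and each one costs two more digits in the MAP residual. The bound is uninformative if much of the variance lies in one eigenspace, such as the null space of $H$.

### 5.2 A deconvolution example

Take a periodic grid with an odd number $n$ of points. Let $Q$ and $H$ be circulant, with eigenvalues $n(1+|j|)^{-\kappa}$ and $(N/(1+2|j|))^p$ at frequency $j$, where $|j|<n/2$. Assume that $\kappa>1$ and $p>\max(1,\kappa-1)$.

**Corollary 5.2.** *In this example, let $b$ follow (1.1), and let $N$, $n/N$ and $\nu$ tend to infinity with $\nu\le\log N$. With probability tending to one, the run stops after $O(k_{\rm MAP})$ steps. For each pixel $i$,*
$$(\Gamma_\nu)_{ii}/(\Gamma_{\rm post})_{ii}\to1\quad\text{in mean square.}$$
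*In contrast, every positive semidefinite matrix that differs from $Q$ by a matrix of rank $O(k_{\rm MAP})$ overestimates the average pixel variance by a factor $\Omega((N/k_{\rm MAP})^{\kappa-1})$.*

*Proof.* See Appendix A.4. ∎

The last statement applies to the approximation of [1] built from the same run.

## 6 Conclusions

Under the assumptions of Theorems 3.2 and 4.2, the cost of square-root-free variance estimation is set by the index at which $h_j/\sqrt j$ falls below the tolerance. For power-law spectra this is polynomially less than the number of data-informed directions and polynomially more than the cost of the MAP estimate. The gap to the MAP cost closes when enough prior samples are available. It also closes when the data follow the model and the variance of the functional is spread over the spectrum.

Several questions remain. We do not know whether the budget $n^{1/3}$ can be raised to nearly $n$, or what the optimal cost is for pixel variances requested in advance. It would also be useful to understand (5.1) under a misspecified prior and in floating-point arithmetic.

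## Appendix A. Proofs

### A.1 Proofs for Sections 2 and 3

*Proof of Proposition 2.1.* The vector $Q^{-1/2}s_k$ is the conjugate gradient iterate for $(I+H)y=g$. Use a residual polynomial with roots at the $j$ largest eigenvalues, multiplied by a Chebyshev polynomial for the rest of the spectrum. With $h_i=(N/i)^p$, this gives
$$\rho_k\le2\sqrt{1+h_1}\,\|g\|\exp\left(-\frac{2(k-j)}{\sqrt{1+h_{j+1}}}\right).$$
Since $\mathbb E\|g\|^2=\operatorname{tr}(H+H^2)\le C_pN^{2p}$, we have $\|g\|\le C_pN^{p+1}$ with probability at least $1-N^{-2}$. Hence $j+C_{p,B}(1+(N/j)^{p/2})\log N$ steps suffice. Take $j=\lceil k_{\rm MAP}\rceil$. ∎

*Proof of Proposition 3.1.* Put $a_1=Wa$ and $\sigma_1^2=\sigma_0^2-a^\top S_0a$. The covariance of $((I-UU^\top)As,\ell^\top s)$ given $U^\top b$ is
$$\begin{bmatrix}K_1&a_1\\a_1^\top&\sigma_1^2\end{bmatrix}\succeq0.$$
Conditioning on the remaining data gives $\sigma^2=\sigma_1^2-a_1^\top(I+K_1)^{-1}a_1$. On the other hand, $\ell^\top\widetilde\Gamma\ell=\sigma_1^2-a_1^\top S_1a_1$.

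By semidefiniteness, $a_1=K_1^{1/2}u$ with $\|u\|^2\le\sigma_1^2$, so $\sigma^2\ge u^\top(I+K_1)^{-1}u$. For any $F\ge0$ it follows that
$$a_1^\top F(K_1)a_1\le\sigma^2\max_{0\le x\le L}x(1+x)F(x).\tag{A.1}$$

Writing $y=\sin^2\varphi$, we have $\phi_i=(\sin(2^i\varphi)/(2^i\sin\varphi))^2$. Thus $\phi_0=1$, and on $[0,L]$,
$$0\le\phi_i\le\min\left(1,\;4^{-i}\frac{1+L}{1+x}\right),\qquad \sum_{i<J}f_ig_i=\frac{1-\phi_J^2}{1+x}.$$
By (A.1), the bias is at most $\sigma^2\max x\phi_J^2\le4^{-J}L\sigma^2$. The same inequality gives
$$\|f_i(K_1)a_1\|^2\le\frac{L\sigma^2}{1+L},\qquad \|g_i(K_1)a_1\|^2\le4\cdot16^{-i}L(1+L)\sigma^2.$$
For standard Gaussian $z$, the variance of $(v^\top z)(w^\top z)$ is at most $2\|v\|^2\|w\|^2$. The variance of the estimate is therefore at most
$$\sum_{i<J}4^{i-J}\cdot8\cdot16^{-i}L^2\sigma^4\le\tfrac{32}3\,4^{-J}L^2\sigma^4.$$
Adding the squared bias proves the claim. ∎

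*Proof of Theorem 3.2.* Take $j=k_*+2$, so that $h_{j+1}<\varepsilon\sqrt{j+1}$. The range finder bound [9, Theorem 10.6], with target rank and oversampling both equal to $j$, gives
$$\mathbb E\|(I-UU^\top)K\|\le Ch_{j+1}+C\Big(j^{-1}\sum_{i>j}h_i^2\Big)^{1/2}\le C_ph_{j+1}.$$
Let $L$ be eight times the right side. Since $0\preceq K_1\preceq(I-UU^\top)K(I-UU^\top)$, we have $\|K_1\|\le L$ with probability at least $7/8$.

Let $J\ge0$ be least with $4^J\ge96L^2/\varepsilon^2$. Then $4^J\le C_pj$. By Proposition 3.1, the conditional probability of an error above $\varepsilon\sigma^2$ is at most $1/8$. ∎

*Proof of Proposition 3.3.* Let $R$ be the orthogonal projector onto the range of $I-Q^{-1/2}\widehat\Gamma Q^{-1/2}$. Then $Q^{-1/2}\widehat\Gamma Q^{-1/2}\succeq I-R$ and $\operatorname{tr}R\le k$. One of the leading $8k$ eigenvectors $w$ of $H$ has $\mathbb E\|Rw\|^2\le1/8$. For $\ell=Q^{-1/2}w$ we have $\sigma^2\le1/4$, while Markov's inequality gives $\ell^\top\widehat\Gamma\ell\ge1/2$ with probability at least $3/4$. ∎

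### A.2 A lemma on hidden subspaces

A *GOE matrix* of order $n$ is a symmetric matrix with density proportional to $\exp(-n\|G\|_F^2/4)$. Its off-diagonal entries have variance $1/n$.

We use the following standard fact. Given adaptively chosen linear measurements, a Gaussian vector has the conditional law it would have if the measurements had been fixed in advance. In particular, suppose that a GOE matrix, or a matrix with independent identically distributed centered Gaussian entries, has been multiplied by some vectors. Then its block orthogonal to those vectors is *fresh*: it has its original entry distribution, independently of the past.

**The construction.** Take the following, independent of each other and of $\Sigma$:

- a uniformly random $Z\in\mathbb R^{n\times(d+1)}$ with orthonormal columns;
- a matrix $X\in\mathbb R^{n\times n}$ with independent $\mathcal N(0,1/n)$ entries;
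- a GOE matrix $G$ of order $n$.

Put $\Pi=ZZ^\top$, $P=I-\Pi$ and $E=P+\eta\Pi$, where $0<\eta\le\delta^2$ and $0<\delta<1$. Define
$$Q=E\,(Z\Sigma Z^\top+PXX^\top P+\delta G)\,E,\qquad \begin{bmatrix}A\\\ell^\top\end{bmatrix}=\eta^{-1}Z^\top.\tag{A.2}$$
Then $\Sigma(A,Q,\ell)=\Sigma+\delta Z^\top GZ$. The matrix $X$ will keep the algorithm away from the range of $Z$, and $G$ will mask what it sees of $\Sigma$ from a distance.

For now, give the algorithm at the outset the $r$ surrogate samples
$$E(Z\zeta_i+PX\chi_i),\qquad \zeta_i\sim\mathcal N(0,\Sigma),\quad\chi_i\sim\mathcal N(0,I).\tag{A.3}$$
These would be exact prior samples if the term $\delta G$ were absent. We run the algorithm, with its budgets enforced, whether or not $Q$ is definite.

**Normal form.** We may assume that the adjoint queries are orthonormal. Each then reveals a unit vector in the range of $Z$. We call these vectors *exposed*, together with $\eta\ell$ once it has been named. They are orthonormal, so there are at most $d+1\le q$ of them. We multiply each by $Q$, free of charge, as soon as it is exposed.

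All other queries to $Q$ are *ordinary*. We may take each to be a unit vector orthogonal to all earlier queries to $Q$. A run is *regular* if, for every ordinary query $\xi$, the vector $P\xi$ is at distance at least $1/2$ from the span of the vectors $P\xi'$ for earlier ordinary $\xi'$.

**Lemma A.1.** *The probability that the run is not regular is at most $Cq^3/n+o(1)$ as $\delta\to0$, uniformly over algorithms and over $\eta\le\delta^2$.*

*Proof.* We may assume that $n/q^3$ is large. Within the proof, $o(1)$ denotes a quantity bounded by $\delta$ times a finite random constant that depends on neither the algorithm, $\delta$ nor $\eta$.

Let $\mathcal K$ be the span of all vectors in $\mathbb R^n$ that the algorithm has submitted or received. Then $\mathcal K+\operatorname{range}Z$ has dimension at most $5q$. Let $\Pi'$ be the projector onto the part of $\operatorname{range}Z$ orthogonal to the exposed vectors. We maintain a linear map $\Lambda$ on $P\mathcal K$ such that
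$$\Lambda(Pv)=\Pi'v\qquad(v\in\mathcal K).$$
Let $\widehat\xi_1,\widehat\xi_2,\dots$ be the Gram–Schmidt orthonormalization of the vectors $P\xi$ for the ordinary queries answered so far. Let $\mathcal F$ be their orthogonal complement in $P\mathcal K$, and put
$$\Phi=\|\Lambda|_{\mathcal F}\|_F^2.$$
Initially $\mathcal K$ is spanned by (A.3), so $\Phi=o(1)$. We stop the analysis if $\Phi$ exceeds $1/(q+1)$ or one of the estimates below fails.

Exposing a vector composes $\Lambda$ with an orthogonal projector, and so increases none of its values in norm. Each $\widehat\xi_i$ belonged to $\mathcal F$ when it was chosen. Thus $\|\Lambda\|\le\|\Lambda\|_F\le1$ until we stop.

This bound implies regularity. Let $v$ be an ordinary query minus any combination of earlier queries to $Q$, so that $\|v\|\ge1$. Adjusting the exposed coefficients does not change $Pv$, and lets us assume $\Pi v=\Pi'v$. Then $\|v\|^2\le2\|Pv\|^2$, so $\|Pv\|\ge1/\sqrt2$.

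It remains to control $\Phi$. Suppose that $y$ is appended to $\mathcal K$, and write $Py=v+\beta w$, where $v\in P\mathcal K$ and $w\perp P\mathcal K$ is a unit vector. If $\beta>0$, then $w$ joins $\mathcal F$ and
$$\Lambda w=(\Pi'y-\Lambda v)/\beta.\tag{A.4}$$
There are three ways in which this happens.

*(a) A new direction in a query to $Q$ or $A$.* Here $y\perp\mathcal K$ is a unit vector chosen by the algorithm. The map $(Z,X,G)\mapsto(OZ,OX,OGO^\top)$ preserves the law of the construction for every orthogonal $O$. If $O$ fixes $\mathcal K$ pointwise, it also preserves the transcript. By induction over the queries, the conditional law given the transcript is invariant under all such $O$. Hence $\epsilon:=\|\Pi y\|^2$ has mean at most $q/(n-5q)$.

For $u\in\mathcal K$ orthogonal to the exposed vectors, $y^\top Pu=-y^\top\Lambda(Pu)$. Thus $\|v\|\le\|\Pi y\|$. If $\epsilon\le1/4$, then $\beta^2\ge1/2$, and (A.4) shows that $\Phi$ increases by at most $8\epsilon$.

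In the other two cases we condition on $\Sigma$, $Z$, the $\zeta_i$ and $\chi_i$, the algorithm's random seed, and all earlier products with $X$, $X^\top$ and $G$. These determine the transcript.

*(b) The response to an ordinary query $\xi$.* This is $PXX^\top P\xi+o(1)$. We reveal $X$ through left probes $\widehat\xi_i$ and orthonormal right probes. The right probes come from applying Gram–Schmidt to the $\chi_i$ and then to the vectors $X^\top\widehat\xi_i$.

Let $\widehat\xi$ be the new left probe. Let $\alpha\varpi$ be the part of $X^\top\widehat\xi$ orthogonal to the earlier right probes, with $\|\varpi\|=1$ and $\alpha>0$. Then $X\varpi$ is orthogonal to all earlier left probes, and
$$PX\varpi=\alpha\widehat\xi+f+\beta w.$$
Here $f\sim\mathcal N(0,I/n)$ on the complement of $\widehat\xi$ in $\mathcal F$, and $w\perp P\mathcal K$ is a unit vector. By freshness, $n\alpha^2$ and $n\beta^2$ are chi-squared with between $n-5q$ and $n$ degrees of freedom. Also $\mathbb E\|\Lambda f\|^2\le\Phi/n$. The inequalities of Chebyshev and Markov show that, except with probability $Cq^2/n$,
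$$|\alpha^2-1|\le1/q,\qquad|\beta^2-1|\le1/q,\qquad\|\Lambda f\|\le\sqrt\Phi/q.$$

Inductively, $\mathcal K$ contains a vector $PX\varpi'+o(1)$ for each earlier right probe $\varpi'$. The vector $X^\top P\xi$ is a combination of right probes in which $\varpi$ has coefficient at least $\alpha/2$. Appending the response therefore amounts to appending $PX\varpi+o(1)$, which continues the induction. Since $\widehat\xi$ leaves $\mathcal F$, the new value of $\Phi$ is
$$\Phi-\|\Lambda\widehat\xi\|^2+\beta^{-2}\|\alpha\Lambda\widehat\xi+\Lambda f\|^2+o(1)\le(1+C/q)\,\Phi+o(1).$$

*(c) The response to an exposed vector $z$.* After scaling, this is $y=Qz/(\eta\delta)=PGz+o(1)$. Let $v_1,v_2,\dots$ be the orthonormalized vectors at which $G$ has been probed. By regularity, each is within $o(1)$ of an exposed vector or of a left probe. The part $u_i$ of $Gv_i$ orthogonal to $v_1,\dots,v_i$ is a fresh $\mathcal N(0,I/n)$ vector on that complement. If $z$ corresponds to $v_j$, symmetry gives
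$$PGz=Pu_j+\sum_{i<j}(u_i^\top z)\,Pv_i+o(1).$$
The sum lies in $P\mathcal K$. Freshness of $u_j$ gives $\beta\ge1/2-o(1)$, except with probability $C/n$. By (A.4), $\Phi$ increases by at most $C\epsilon+o(1)$, where
$$\epsilon:=\|\operatorname{proj}_{P\mathcal K}u_j\|^2+\sum_{i<j}(u_i^\top z)^2.$$
The exposed vectors are orthonormal, so $\sum_z(u_i^\top z)^2\le\|\Pi u_i\|^2$. The sum of these $\epsilon$ over all exposures therefore has mean at most $Cq^2/n$.

Each case occurs at most $q$ times. Thus the sum $\epsilon_{\rm tot}$ of all the $\epsilon$ in (a) and (c) has mean at most $Cq^2/n$. Except with probability $Cq^3/n$, all the estimates above hold and $\epsilon_{\rm tot}\le c/q$ for a small absolute $c$. In that event,
$$\Phi\le C(1+C/q)^q\,\epsilon_{\rm tot}+o(1)\le\frac1{2(q+1)}+o(1)$$
at every step. So, outside a further event of probability $o(1)$, the analysis never stops. ∎

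### A.3 Proofs for Section 4

*Proof of Theorem 4.1.* The matrix $Z\Sigma Z^\top+PXX^\top P$ is almost surely positive definite. As $\delta\to0$, therefore, $Q$ is positive definite with probability tending to one. The total variation distance between (A.3) and exact samples also tends to zero in probability. Neither statement depends on $\eta$, because $E$ is invertible.

By Lemma A.1, we can fix $\delta$ so that, for every $\eta\le\delta^2$, the following hold together with probability at least $0.995$: assertion 1 is true, the surrogate samples equal exact ones under a suitable coupling, and the run is regular.

The data-space algorithm draws $Z$, $X$ and the $\chi_i$ itself and uses its own samples as the $\zeta_i$. It can then produce (A.3), the vector $\ell$, and all forward and adjoint solves exactly. When $z$ is exposed, it obtains $\Sigma Z^\top z$. This takes one query, or is the column $(a,\sigma_0^2)$ when $z=\eta\ell$.

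Let $\Delta$ be the compression of $\Sigma$ to the orthogonal complement of these vectors $Z^\top z$, extended by zero. The data-space algorithm knows $\Sigma'=\Sigma-\Delta$. To answer a query to $Q$, it samples from the conditional law of the response given the earlier responses, calculated with the current $\Sigma'$ in place of $\Sigma$. It gives up if the run is not regular or this law is undefined.

We compare this law with the true one along a regular run. Let the columns of $\Xi$ be the ordinary queries up to and including the present step. Regularity gives $\det(\Xi^\top P\Xi)\ge4^{-q}$. Since $\|P\Xi\|\le1$, the least singular value of $P\Xi$ is at least $2^{-q}$. Put
$$\widetilde Z=Z-\eta P\Xi(\Xi^\top P\Xi)^{-1}\Xi^\top Z,\qquad Y=Z\Delta Z^\top-\widetilde Z\Delta\widetilde Z^\top.$$
Then $\|\widetilde Z-Z\|\le2^q\eta$, so $\|Y\|_F\le C_q\|\Sigma\|\eta$.

We have $\widetilde Z^\top E\Xi=0$. For exposed $z$ we also have $\Delta\widetilde Z^\top z=\Delta Z^\top z=0$. Hence $\widetilde Z\Delta\widetilde Z^\top E$ annihilates every query to $Q$ so far. It follows from (A.2) that the pairs
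$$(\Sigma,\,G)\qquad\text{and}\qquad(\Sigma',\,G+Y/\delta)$$
give the same responses to all these queries.

In particular, the earlier responses are consistent with $\Sigma'$. The true and simulated conditional laws come from the same linear observations of two Gaussian matrices whose means differ by $Y/\delta$. Conditioning and marginalizing do not increase the Mahalanobis distance between the means. The two laws are therefore within total variation distance
$$\sqrt n\,\|Y\|_F/\delta\le C_q\sqrt n\,\|\Sigma\|\,\eta/\delta.$$
Couple the at most $2q$ responses one at a time, and choose $\eta$ so that the total error is at most $0.005$. ∎

*Proof of Theorem 4.2.* We choose a large absolute constant $C_1$, then a small $c_1$ depending on $t$, and finally $c_t$. Suppose that an $\varepsilon$-accurate algorithm has $k<c_tk_*$. Put $d=\lfloor c_1k_*\rfloor$ and $L=h_{k_*}$, so that $L\ge\varepsilon\sqrt{k_*}\ge1$. Since $k_*\ge\varepsilon^{-2}\ge c_t^{-2}$, we may assume that $d$ is as large as needed in terms of $t$.

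*The distribution of $\Sigma$.* Let $G_0$ be a GOE matrix of order $d$, and let $u$ be an independent uniform unit vector. Set
$$K=\tfrac L2(I+G_0/8),\qquad a=\sqrt{L/2}\;u,\qquad F=a^\top K^{-1}a=u^\top(I+G_0/8)^{-1}u.$$
The event $\|G_0\|\le3$ has probability tending to one. On it, $F$ is a Lipschitz function of $G_0$ with an absolute constant. Its law does not depend on $u$. By Gaussian concentration there is a number $F_0$ such that
$$\mathcal G=\{\|G_0\|\le3,\ |F-F_0|\le C/\sqrt d\}$$
has probability at least $0.99$. Take
$$\sigma_0^2=F_0+\tau,\qquad\tau=C_1\sqrt{(r+1)/d}.$$
On $\mathcal G$, the spectrum of $K$ lies in $[5L/16,11L/16]$, and $\tau/2\le\sigma_0^2-F\le2\tau$. Thus $\Sigma$ lies in a compact set of positive definite matrices, and
$$\sigma^2\le\sigma_0^2-F+a^\top K^{-2}a\le2\tau+C/L.\tag{A.5}$$

Apply Theorem 4.1 to the law of $\Sigma$ given $\mathcal G$, with $q$ increased to $\lfloor c_tn^{1/3}\rfloor$. For small $\gamma$, the resulting Hessian has at most $d\le k_*$ nonzero eigenvalues, all at most $L$, so the problem is admissible. Its posterior variance is within a factor $1\pm\varepsilon/2$ of $\sigma^2$. We obtain a data-space algorithm for which, under the unconditioned law,
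$$\mathbb P\big(\mathcal G\cap\{|\widehat\sigma^2-\sigma^2|\le2\varepsilon\sigma^2\}\big)\ge0.7.\tag{A.6}$$

*Removing the samples.* On $\mathcal G$, a sample from $\mathcal N(0,\Sigma)$ has the form
$$\big(Kv,\ a^\top v+(\sigma_0^2-F)^{1/2}\zeta\big),\qquad v\sim\mathcal N(0,K^{-1}),\quad\zeta\sim\mathcal N(0,1).$$
Replacing $\sigma_0^2-F$ by $\tau$ changes the joint law of the $r$ samples by at most $C\sqrt r/(\tau\sqrt d)\le C/C_1$ in total variation.

Next take a polynomial $\wp$ of degree $O(\log d)$ with $|x\wp(x)^2-1|\le d^{-2}$ on $[5L/16,11L/16]$. Replacing $v$ by $\wp(K)$ times a standard Gaussian vector changes the law by at most $C\sqrt{rd}\,d^{-2}$.

The modified samples can be generated by $O(r\log d)$ queries, and $r\log d\le c_tk_*$ by hypothesis. We may therefore assume that there are no samples and at most $d/1000$ first-stage queries, with $0.6$ in place of $0.7$ in (A.6). We take all queries to be orthonormal.

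*The unexplored component.* Put $M=(1+2/L)I+G_0/8$, so that $\sigma^2=\sigma_0^2-u^\top M^{-1}u$. On $\mathcal G$ the spectrum of $M$ lies in $[1/2,4]$. Let the columns of $V_0$ be the first-stage queries, and those of $V$ be all the queries.

Condition on $G_0$. The projection of $u$ onto the span of $V_0$ and $MV_0$ is determined by at most $d/500$ adaptive linear measurements of $u$. Its squared norm thus has mean at most $1/500$. So $u$ is at distance at least $1/2$ from that span with probability at least $0.99$.

Now condition on $u$ instead. For each second-stage query $v_i$, the part of $Mv_i$ orthogonal to $u$, $v_i$, and all earlier queries and responses is fresh. With probability at least $0.99$, all these parts have norm at least $1/16$.

On these events and $\mathcal G$, project out the range of $MV_0$. The vectors $u,Mv_1,\dots,Mv_t$ then span a parallelepiped of volume at least $16^{-t}/2$. The last $t$ of them span one of volume at most $4^t$. Hence $u$ is at distance at least $64^{-t}/2$ from the range of $MV$. In particular, the vector
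$$w=u-MV(V^\top MV)^{-1}V^\top u$$
has $\|w\|\ge64^{-t}/2$. It is orthogonal to $V$ and is determined by the transcript. With $\widehat w=w/\|w\|$ and $\Theta=(\widehat w^\top M^{-1}\widehat w)^{-1}$,
$$\sigma^2=\sigma_0^2-u^\top V(V^\top MV)^{-1}V^\top u-\|w\|^2/\Theta.\tag{A.7}$$

*Anticoncentration.* Complete $V$ and $\widehat w$ to an orthonormal basis. By the Schur complement formula, $\Theta$ equals $\widehat w^\top M\widehat w$ minus a function of the other entries of $M$ in this basis. The entry $\widehat w^\top G_0\widehat w$ is a fresh $\mathcal N(0,2/d)$ variable. Given the transcript, $\Theta$ therefore has density at most $C\sqrt d$.

On $\mathcal G$ we have $1/2\le\Theta\le4$. When $\|w\|\ge64^{-t}/2$, (A.5) and (A.7) show that success confines $\Theta$ to an interval, determined by the transcript, of length at most $C_t\varepsilon(\tau+1/L)$. Consequently
$$0.6\le0.02+C_t\,\varepsilon\sqrt d\,(\tau+1/L)\le0.02+C_t\big(C_1\sqrt{2c_t}+\sqrt{c_1}\big).$$
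This is false once $c_1$, and then $c_t$, are small enough. ∎

*Proof of Corollary 4.3.* We have $k_*\to\infty$ and $k_*=o(N)$. So for large $N$ the hypotheses of Theorem 4.2 hold, and the algorithm of Theorem 3.2 respects the budget on $q$. This proves part 1. Part 3 follows from Proposition 3.3 with $\lambda_j(H)=h_j$.

Part 2 is the perturbation method of [8]. From each prior sample $s^{(i)}$, simulate data by (1.1) and compute the corresponding MAP estimate. The difference between $s^{(i)}$ and this estimate has law $\mathcal N(0,\Gamma_{\rm post})$. By Chebyshev's inequality, the mean square of its values under $\ell^\top$ has relative error at most $\varepsilon/2$ with probability at least $7/8$.

By Proposition 2.1, $O(k_{\rm MAP})$ steps give $\rho_k\le1/N$ in all $r$ solves with probability tending to one. By (A.8) below with $z=1$, each value then has error at most $\sigma/N$, which is negligible. ∎

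### A.4 Proofs for Section 5

*Proof of Theorem 5.1.* Put $u=Q^{1/2}\ell$ and $X_j=u^\top\psi_j(H)g$, and write $\omega=\omega_\ell(\nu)$. The $X_j$ are centered and jointly Gaussian, with
$$\mathbb E X_iX_j=\sigma^2\int\sin i\theta\,\sin j\theta\,d\mu_\ell(\theta).$$
Let $S=\frac2\nu\sum_{j\le\nu}X_j^2$ and $D(\theta,\theta')=\frac2\nu\sum_{j\le\nu}\sin j\theta\sin j\theta'$. Then
$$\mathbb ES=\sigma^2\int D(\theta,\theta)\,d\mu_\ell,\qquad\operatorname{Var}S=2\sigma^4\iint D(\theta,\theta')^2\,d\mu_\ell\,d\mu_\ell.$$
The bound $|\sum_{j\le\nu}\cos j\varphi|\le1/|\sin(\varphi/2)|$ gives, on $[0,\pi]$,
$$|D(\theta,\theta)-1|\le\min\Big(1,\frac1{\nu\sin\theta}\Big),\qquad|D(\theta,\theta')|\le2\min\Big(1,\frac\pi{\nu|\theta-\theta'|}\Big).$$
Split $[0,\pi]$ into intervals of length at most $1/\nu$. Since $\sum j^{-2}<\infty$, the square of each right side has integral at most $C\omega$ in $\theta$. Hence $\mathbb E(S-\sigma^2)^2\le C\omega\sigma^4$.

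It remains to replace $X_j$ by $\ell^\top x_j$. We use a contour argument of the kind developed in [19]. For $\operatorname{Re}z\ge1$, (2.1) gives
$$(zI+H)^{-1}g-\|g\|\widehat V_k(zI+T_k)^{-1}e_1=\rho(z)\,(zI+H)^{-1}\widehat v_{k+1},$$
where, by Cramer's rule,
$$|\rho(z)|=\rho_k\,\frac{\det(I+T_k)}{|\det(zI+T_k)|}\le\rho_k.$$
Since $\|(zI+H)^{-1}u\|\le\sigma$, we obtain
$$\big|u^\top(zI+H)^{-1}g-\|g\|\,u^\top\widehat V_k(zI+T_k)^{-1}e_1\big|\le\sigma\rho_k.\tag{A.8}$$

The rational function $\psi_j$ vanishes at infinity, and its only poles are $-1$, which is simple, and $-2$. For $x\ge0$, therefore,
$$\psi_j(x)=\frac{2\sqrt2\,\mathsf U_{j-1}(3)}{1+x}+\frac1{2\pi i}\oint_{|y+2|=1/2}\frac{\psi_j(y)}{x-y}\,dy.$$
The three-term recurrence gives $|\mathsf U_j(y)|\le(2|y|+1)^j$. On the circle we have $|(2-y)/(2+y)|\le9$, so $|\psi_j|\le C\,19^j$. Applying (A.8) with $z=1$ and $z=-y$ gives, for every realization of the data,
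$$|\ell^\top x_j-X_j|\le C\,19^\nu\,100^{-\nu}\sigma\le C\,5^{-\nu}\sigma.$$
As $\mathbb EX_j^2\le\sigma^2$, it follows that $\mathbb E(\ell^\top\Gamma_\nu\ell-S)^2\le C\,25^{-\nu}\sigma^4$. This is at most $C\omega\sigma^4$, because $\omega\ge1/(4\nu)$. ∎

*Proof of Corollary 5.2.* The eigenvalues satisfy $\lambda_j(H)\le(N/j)^p$, and $100^{-\nu}\ge N^{-5}$. Proposition 2.1 gives the number of steps.

Frequency $j$ contributes
$$\frac{(1+|j|)^{-\kappa}}{1+(N/(1+2|j|))^p}$$
to the posterior variance of each pixel. In the variable $x=2|j|/N$, these terms form a constant multiple of $N^{1-\kappa}$ times a Riemann sum for $x^{p-\kappa}/(1+x^p)$, up to a factor $1+o(1)$. This function is integrable on $(0,\infty)$. Thus $\sigma^2$ is of order $N^{1-\kappa}$, and $\mu_\ell$ converges weakly to a measure without atoms. The distribution functions then converge uniformly, so $\omega_\ell(\nu)\to0$ and Theorem 5.1 applies.

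Finally, suppose that $\widehat\Gamma\succeq0$ agrees with $Q$ on a subspace of codimension $k\le n/4$, with $k\ge1$. Then $\operatorname{tr}\widehat\Gamma$ is at least the sum of the $n-k$ smallest eigenvalues of $Q$. Hence $n^{-1}\operatorname{tr}\widehat\Gamma\ge c_\kappa k^{1-\kappa}$, which proves the last claim. ∎
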